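# Dwell Times for Sampled Integrator Chains: Polynomial up to Order Three, NP-Complete from Order Four

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two-layer planners for temporal logic tasks choose a sequence of convex regions and then decide how many samples to spend in each. Once these dwell times are fixed, only a linear program remains. We determine how hard it is to choose a single dwell time in a basic setting: a sampled chain of $n$ integrators with $|u|\le1$, rational initial and target states, no state constraints, and a deadline $H$ written in binary. Whether the target can be reached by the deadline is decidable in polynomial time for $n\le3$. For every fixed $n\ge4$ the question is NP-complete, and it stays hard under a tolerance $H^{-5}$ in the dynamics and the target. For every fixed $n\ge7$, the least dwell time is NP-hard to approximate within a factor $1.1$. The same holds for any constant factor once $n$ is a large enough constant.

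## I. Introduction

Trajectory synthesis from temporal logic must reconcile logical choices with continuous dynamics. A common strategy gives the logic to a satisfiability solver and the dynamics to a convex solver [1], [2]. In the idRTL planner of Rodrigues da Silva, Kurtz and Lin [1], the first layer proposes a sequence of polytopes, and the second looks for a trajectory through them by linear programming (LP).

One integer per polytope stands between the two layers: the number of samples spent there, or *dwell time*. The planner in [1] raises it one sample at a time and abandons a segment when the LP value stops improving. Its cheapest test [1, Def. 12] ignores intermediate state constraints and asks only whether bounded inputs can connect the two ends of the segment. Even this test takes time at least proportional to the dwell time it finds.

It is natural to hope for bisection or a closed formula instead. We settle when such an improvement exists for integrator chains with given endpoints. These chains model axes with bounded acceleration ($n=2$), jerk ($n=3$) and snap ($n=4$), the last being standard for quadrotors [3].

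Our main result is a sharp threshold. Up to order three, the least dwell time can be computed in time polynomial in the bit length of the endpoints. From order four on this is impossible unless P = NP, although the plant is fixed, the input set is an interval, and there are no obstacles. For fixed orders of seven or more, even approximation is hard. These results concern binary data: trying every horizon up to $H$ takes time polynomial in $H$ itself.

Section II discusses earlier work, Section III states the problem, and Section IV explains the approach. Sections V and VI treat low and high orders. Section VII assembles the theorems, and Section VIII concludes.

## II. Related Work

The closest work falls into three groups: time-optimal control, reachability of linear systems, and integer points in the plane.

In continuous time, an optimal input for the chain has at most $n-1$ switches [4]. For fixed $n$, the continuous version of our problem is therefore a real-algebraic sentence of fixed size, decidable in polynomial time. When the target is not at rest, the feasible arrival times can have gaps. Kröger and Wahl [5] and Berscheid and Kröger [6] handle these *blocked intervals* up to order three, and Wang et al. [7] study higher orders under state constraints. In discrete time, Zanasi and Morselli [8] give a minimum-time tracking law for three integrators.

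Fijalkow et al. [9] study reachability without a deadline when the plant is part of the input. They prove undecidability for unions of affine control sets and Positivity-hardness for convex polytopes. Many other hardness results in control are surveyed in [10]. Here the plant and its input set are fixed, and only the endpoints and the deadline vary.

Our reduction starts from the quadratic congruence problem of Manders and Adleman [11]. Our algorithm uses Lenstra's alternative between finding a lattice point and finding a thin direction [12]. An analogous threshold is known for minimizing a polynomial over the integer points of a polygon, which is polynomial for degree three and NP-hard for degree four [13]. The duality between bounded inputs and test polynomials comes from the Markov moment problem [14].

We know of no earlier hardness result for the minimum time of a fixed integrator chain subject only to an input bound. Nor do we know of a polynomial bit-complexity algorithm for the sampled third-order chain with arbitrary endpoints.

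## III. Preliminaries

### A. System

Let $\Sigma_n$ be the plant $z^{(n)}=u$ under a zero-order hold with unit period. With state $\boldsymbol x=(z,z',\dots,z^{(n-1)})$,
$$\boldsymbol x_{i+1}=A\boldsymbol x_i+Bu_i,\qquad |u_i|\le1, \tag{1}$$
where $A$ is upper triangular with $A_{jl}=1/(l-j)!$, and $B_j=1/(n-j+1)!$.

Given states $\bar{\boldsymbol x}$ and $\hat{\boldsymbol x}$, an integer $T\ge0$ is *feasible* if some run of (1) has $\boldsymbol x_0=\bar{\boldsymbol x}$ and $\boldsymbol x_T=\hat{\boldsymbol x}$. *Slot* $i$ is the interval $[i,i+1)$. A function is *held* if it is constant on each slot. The order $n$ is always fixed, and implied constants may depend on it.

### B. Moments

For a polynomial $P$ of degree less than $n$, put
$$\bar P_i=\int_i^{i+1}P,\qquad \langle\boldsymbol x,P\rangle=\sum_{j=0}^{n-1}(-1)^jz^{(n-1-j)}P^{(j)}(0).$$
The slot mean $\bar P_i$ is a polynomial in $i$ with the same leading term as $P$, and it determines $P$. Integration by parts gives
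$$\langle\boldsymbol x_T,P(\cdot+T)\rangle-\langle\boldsymbol x_0,P\rangle=\int_0^TPu. \tag{2}$$
Thus $T$ is feasible exactly when some held $u$ with $|u|\le1$ *represents* the functional
$$\Lambda_T(P)=\langle\hat{\boldsymbol x},P(\cdot+T)\rangle-\langle\bar{\boldsymbol x},P\rangle, \tag{3}$$
meaning that $\int_0^TPu=\Lambda_T(P)$ for all $P$.

Every rational linear functional equals $\langle\boldsymbol x,\cdot\rangle$ for an easily computed rational $\boldsymbol x$. We may therefore specify endpoints by giving $\Lambda_T$ as a fixed functional of $P(\cdot+T)$ plus a fixed functional of $P$. Define the *slack*
$$\operatorname{sl}_T(P)=\sum_{i=0}^{T-1}|\bar P_i|-\Lambda_T(P).$$

**Proposition 1.**

1. *$T$ is feasible if and only if $\operatorname{sl}_T(P)\ge0$ for all $P$.*
2. *For rational endpoints and $T$ in binary, feasibility is decidable in polynomial time.*
3. *Let $R$ be a positive multiple of $n$, and let $I$ be $[0,R]$ or $[2R,3R]$. For any reals $d_0,\dots,d_{n-1}$, some held $g$ on $I$ has $\int_It^jg=d_j$ for all $j$ and $\max|g|=O(\max_j|d_j|R^{-j-1})$.*

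*Proof.* The moment vectors of admissible inputs form a zonotope with support function $\sum_i|\bar P_i|$. This gives 1).

The vertices of the zonotope have polynomial bit size. The direction $P$ is maximized by $u_i=\operatorname{sign}\bar P_i$, and the moments of this input can be computed in polynomial time after isolating the roots of $i\mapsto\bar P_i$. For rational polytopes with vertices of polynomial size, polynomial-time linear optimization gives polynomial-time membership testing [15, Thm. 6.4.9]. This gives 2).

For 3), take $g$ constant on each of $n$ equal parts of $I$. After scaling time by $R$, the linear system has a fixed matrix. It is invertible because a polynomial with zero mean on all $n$ parts has $n$ roots. ∎

### C. Problem formulation

**Problem 1.** Given $\bar{\boldsymbol x},\hat{\boldsymbol x}\in\mathbb Q^n$ and an integer $H$, all in binary, decide whether some $T\le H$ is feasible for $\Sigma_n$.

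If the target is at rest, feasibility is monotone in $T$ and Proposition 1 solves the problem. In general it is not monotone.

**Example 1.** Take $n=2$, $\bar{\boldsymbol x}=(0,20)$ and $\hat{\boldsymbol x}=(70,20)$. The least peak input that connects them in $T\ge2$ steps is $|70-20T|/\lfloor T^2/4\rfloor$. For $T=2,3,4,5$ it equals $30,\,5,\,2.5,\,5$. The stopping rule of [1, Prop. 6] would treat the last increase as proof of unreachability, yet $T=77$ is feasible. An exact method needs a different argument.

## IV. Overview

Near the boundary of the reachable set, the input is almost bang-bang. Each switch that falls between samples causes a small loss, and a horizon is feasible when the continuous-time margin covers these losses. As $T$ varies, the switching times trace algebraic curves. Feasibility then asks for a lattice point in a strip around such a curve, and the margin sets the width of the strip.

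At order three, the margin cannot stay small for long. Wherever it is small, the curve bends by less than the width of the strip, so planar lattice reduction applies.

At order four, the margin can be nearly constant up to a fourth-order term. A switching time can then follow a parabola that bends much more than the width of its strip. The lattice points in that strip are the solutions of a quadratic congruence.

## V. Chains of Order at Most Three

Call a subset of $\mathbb R$ *simple* if a fixed first-order formula over the reals defines it from rational parameters. A bounded simple set consists of $O(1)$ intervals. The first and last integer in each can be computed in polynomial time [16].

We treat the two parities of $T$ separately, so fix one. For $\sigma=\pm1$, the density $(1+\sigma u)/2$ takes values in $[0,1]$ and must represent
$$\Lambda_T^\sigma(P)=\tfrac12\Big(\int_0^TP+\sigma\Lambda_T(P)\Big).$$
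Its mass is $w_\sigma=(T+\sigma\Lambda_T(1))/2$. Since $\Lambda_T(1)$ is independent of $T$, the fractional part $\omega_\sigma$ of $w_\sigma$ is constant. Since $w_++w_-=T$, the number $h=\omega_\sigma(1-\omega_\sigma)$ is the same for both signs. Put $\mu=\frac12\Lambda_T(t-T/2)$, which is affine in $T$. When we regard $T$ as a real variable, we keep $\omega_\sigma$ and $h$ fixed.

For $n=1$, feasibility means $w_\pm\ge0$. For $n=2$, packing the mass at either end of $[0,T]$ shows that it means $w_\pm\ge0$ and $2|\mu|\le w_+w_--h$. Both conditions are simple. In the rest of this section, $n=3$.

### A. Exact feasibility test

Assume $w_\pm\ge2$, and drop the index $\sigma$ where possible. Expanding (3) in powers of $w$ gives rational constants $\kappa,K$ with
$$\Lambda^\sigma_T(t)=w^2+\kappa w+K,\qquad \Lambda^\sigma_T(t^2)=\tfrac43w^3+2\kappa w^2+(\text{affine in }w).$$
The required mean $c$ and central second moment $V$ are therefore
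$$c=w+\kappa+\frac Kw,\qquad V=\frac{w^3}3+(\text{affine in }w)-\frac{K^2}w. \tag{4}$$
Define
$$e=\frac w2+\frac h{2w},\qquad V_0=\frac{w^3}{12}+\frac{hw}2+\frac{h(1-2\omega)}3-\frac{h^2}{4w},\qquad G=\frac{V-V_0}w.$$
Let $c'\le c\le c''$ be consecutive points of $(\mathbb Z+e)\cup(\mathbb Z-e)$.

**Proposition 2.** *A horizon with $w_\pm\ge2$ is feasible if and only if, for both signs,*
$$G\ge(c-c')(c''-c). \tag{5}$$

*Proof.* Let $v_s$ be the slot average of the indicator of $[s,s+w]$. Among compactly supported held densities $v:\mathbb R\to[0,1]$ with the same mass and mean, $v_s$ has the least second moment. Indeed, the monic quadratic with slot means $(i-\lfloor s\rfloor)(i-\lfloor s+w\rfloor)$ satisfies $\int P(v-v_s)\ge0$ on every slot.

The mean of $v_s$ increases continuously with $s$. Direct integration shows that it equals $s+e$ when $s\in\mathbb Z$, and $s+w-e$ when $s+w\in\mathbb Z$. In both cases the central second moment is $V_0$. Between consecutive such values, $v_s$ is affine in $s$, so its raw second moment is the linear interpolant of $V_0+wc^2$. The least central second moment for mean $c$ is thus $V_0+w(c-c')(c''-c)$. This proves necessity.

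For sufficiency, it is enough to check the slack of each facet normal of the zonotope. Such a normal is orthogonal to two generators. Up to positive scaling it is $\sigma P$ for some sign $\sigma$, where $\bar P_i=-(i-i_1)(i-i_2)$ and $0\le i_1<i_2<T$. Choose $v_s$ with the mass and mean of $\Lambda_T^\sigma$. Since $P$ has negative leading coefficient, (5) gives
$$\Lambda_T^\sigma(P)\le\int Pv_s\le\sum_{i=0}^{T-1}\max(\bar P_i,0).$$
This is equivalent to $\operatorname{sl}_T(\sigma P)\ge0$. ∎

### B. Critical horizons

Condition (5) fails if $G<0$ and holds if $G\ge1/4$. Call a sign *critical* at $T$ if $0\le G<1/4$.

**Proposition 3.** *Both signs are critical at only $O(1)$ horizons with $w_\pm\ge2$.*

*Proof.* A critical sign has $|V-w^3/12|\le w$. Put $\Pi=w_+w_-$. Applying $\Lambda_T^++\Lambda_T^-=\int_0^T$ to $(t-T/2)^2$ gives $V_++V_-+\mu^2T/\Pi=T^3/12$. Hence
$$\sum_\sigma\Big(V_\sigma-\frac{w_\sigma^3}{12}\Big)=\frac T\Pi\Big(\frac\Pi2-|\mu|\Big)\Big(\frac\Pi2+|\mu|\Big).$$
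If both signs are critical, the left side has absolute value at most $T$, so $\big|\Pi/2-|\mu|\big|\le2$. Each of $\Pi/2\pm\mu$ is a quadratic in $T$ with leading coefficient $1/8$, and so lies in $[-2,2]$ at only $O(1)$ integers. ∎

Now let one sign be critical. The gaps of $(\mathbb Z+e)\cup(\mathbb Z-e)$ have lengths $\ell_1=\omega+h/w\in[0,1)$ and $\ell_2=1-\ell_1$. In a gap of length $\ell_j$, condition (5) says that $c$ is within distance
$$g_j=\ell_j/2-\sqrt{\max(\ell_j^2/4-G,\,0)}$$
of an endpoint. Thus (5) holds if and only if, for $f=c-e$ or $f=-c-e$,
$$-g_1\le f-\zeta\le g_2\quad\text{for some }\zeta\in\mathbb Z. \tag{6}$$
For the longer gap, either $G=g_j(\ell_j-g_j)$ or $g_j\ge1/4$. In both cases $G\le\max(g_1,g_2)\le1/2$.

**Proposition 4.** *Suppose $0\le G\le2\gamma\le1$ throughout an interval of $w$-values of length $D\ge1$ inside $[W,2W]$, where $W\ge2$. On that interval, $f$ differs from its chord by $O(\gamma/D)$.*

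*Proof.* By (4), $q(w)=w^2G$ is a quartic with leading term $w^4/4$, no cubic term, and constant term $h^2/4-K^2$. On the interval, $|q|\le8\gamma W^2$. Equivalence of norms on quartics gives $|q^{(j)}|=O(\gamma W^2/D^j)$ there. Since $q'''=6w$, we obtain $D^3=O(\gamma W)$.

Next expand $q(0)$ about a point of the interval. Use the preceding bounds for $j\le2$, together with $q'''=6w$ and $q''''=6$. This gives $q(0)=O(W^4)$, so $K=O(W^2)$. Therefore $|f''|\le(2|K|+h)/w^3=O(1/W)$, and the distance from the chord is $O(D^2/W)=O(\gamma/D)$. ∎

### C. Search algorithm

**Proposition 5.** *In polynomial time one can decide whether some $T\le H$ of the chosen parity satisfies $w_\pm\ge2$, $0<G_\sigma<1/4\le G_{-\sigma}$, and (5) for $\sigma$.*

*Proof.* At such a horizon, $G=G_\sigma$ is a positive rational of polynomial size. Hence $\max(g_1,g_2)$ is at least $2^{-\mathrm{poly}}$. Using simple sets, cover the candidates by polynomially many real intervals $I$ whose endpoints are candidates. Arrange that on each interval the stated inequalities for $w_\pm$ and $G_\pm$ hold, $w$ varies by a factor of at most two, and
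$$\gamma\le g_j=\max(g_1,g_2)\le2\gamma$$
for a fixed index $j$ and a fixed power of two $\gamma$.

Test intervals shorter than a large constant directly. On a longer interval, consider each of the two functions $f$. By Proposition 4, it is within $\gamma/4$ of its chord $\tilde f$. Suppose $j=2$, the other case being symmetric. The region $\mathcal E$ of real pairs $(T,\zeta)$ with $T\in I$ and $-g_1\le f-\zeta\le g_2$ contains the rational parallelogram
$$\mathcal K=\{(T,\zeta):T\in I,\ \gamma/4\le\tilde f-\zeta\le3\gamma/4\}.$$
It also lies in the dilation of $\mathcal K$ by a factor $11$ about its center.

Map $\mathcal K$ affinely onto $[-1,1]^2$. The integer pairs with $T$ of the chosen parity become a translated lattice. Gauss reduction gives a basis with $|\boldsymbol b_1|\le|\boldsymbol b_2|$ such that the lattice lines parallel to $\boldsymbol b_1$ are at least $\frac{\sqrt3}2|\boldsymbol b_2|$ apart.

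If $|\boldsymbol b_2|\le1$, rounding the center gives a lattice point in $\mathcal K$, and we accept. Otherwise only $O(1)$ of those lines meet $[-11,11]^2$. Each meets $\mathcal E$ in a simple set, which we check for lattice points. ∎

## VI. Chains of Order Four and Higher

Write $\|s\|$ for the distance from $s$ to $\mathbb Z$. Write $F$ for an antiderivative of $P$, and $P_3$ for the coefficient of $t^3$ in $P$. In the first two subsections, $n=4$.

### A. The cost of switching between samples

**Proposition 6.** *There are absolute constants $C_0,C_1$ with the following property. Let $s_1<s_2<s_3\le T-2$, and suppose $a=s_2-s_1$ and $b=s_3-s_2$ satisfy $a\ge b\ge C_0$. Suppose that, for all $P$,*
$$\Lambda_T(P)=2\big(F(s_1)-F(s_2)+F(s_3)\big)-F(0)-F(T)+MP_3. \tag{7}$$
*Let $P^*$ have slot means $-\prod_j(i-\lfloor s_j\rfloor)$. Then:*

1. *$\operatorname{sl}_T(P^*)\le M-a^2\|s_1\|/4$.*
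2. *If $s_1\ge2$ and $C_1(a^2\|s_1\|+ab)\le M\le a^2$, then $T$ is feasible.*

*Proof.* First assume $s_1\ge0$. Let $u$ take the values $+1,-1,+1,-1$ with switches at the $s_j$, so that $\Lambda_T(P)=\int_0^TPu+MP_3$. Let $\bar u$ be its slot average.

On the slot of $s_j$, the primitive of $u-\bar u$ is a tent with sign $(-1)^{j+1}$. Its area is $h_j=\{s_j\}(1-\{s_j\})$, which lies between $\|s_j\|/2$ and $\|s_j\|$. Integration by parts gives points $\tau_j$ in these slots such that
$$\operatorname{sl}_T(P)=S+\sum_j(-1)^{j+1}h_jP'(\tau_j)-MP_3,\qquad S=\sum_i\big(|\bar P_i|-\bar u_i\bar P_i\big). \tag{8}$$
Every term of $S$ is nonnegative.

1) For $P^*$ we have $S=0$ and $P^*_3=-1$. Explicitly, $P^*=U-U''/24$ with $U(t)=-\prod_j(t-\lfloor s_j\rfloor-\frac12)$. On the three switching slots, its derivative is $-a(a+b)$, $ab$ and $-b(a+b)$, each up to $O(a)$. For large $C_0$, all three derivative terms in (8) are nonpositive, and the first is at most $-h_1a^2/2$. This proves the bound.

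If $s_1<0$, replace the initial time $0$ by an integer below $s_1$, both in (7) and in the slack. This adds terms $|\bar P_i|-\bar P_i\ge0$ to the slack, and the preceding argument bounds the enlarged quantity.

2) Let $P$ be arbitrary. On the two slots adjacent to that of $s_j$, the average $\bar u$ takes opposite values $\pm1$. If $\bar u_i\bar P_i\le0$ on one of them, then $|\bar P_i|\le S$ there. Otherwise $P$ changes sign. Either way, some $z_j$ has $|z_j-s_j|\le2$ and $|P(z_j)|\le S$.

Write $P=P_3\Omega+E$, where $\Omega=\prod_j(t-z_j)$ and $\deg E\le2$. On $[s_1-2,s_3+2]$, Lagrange interpolation gives $E'=O(S/b)$ and $E=O(Sa/b)$. Also $\Omega'(\tau_1)=O(a^2)$, while $\Omega'(\tau_2)$ and $\Omega'(\tau_3)$ are $O(ab)$. For large $C_0$ and $C_1$, (8) yields
$$\operatorname{sl}_T(P)\ge S/2-M(|P_3|+P_3).$$
This is nonnegative when $P_3\le0$.

If $P_3>0$, consider the slot containing $(s_1+s_2)/2$. There $\bar u_i=-1$ and $\Omega\ge a^3/10$, so $S\ge\bar P_i\ge P_3a^3/10-O(Sa/b)$. Hence $2MP_3\le2a^2P_3=O(S/b)$, which is at most $S/2$ for large $C_0$. Proposition 1 completes the proof. ∎

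### B. Encoding

The following problem is NP-complete [11]. Given integers $0\le r<m$ and $X\ge1$ in binary, decide whether some integer $\xi$ satisfies
$$1\le\xi\le X,\qquad \xi^2\equiv r\pmod m. \tag{9}$$

Let $C$ be a large absolute integer constant. The implied constants below do not depend on it. Set
$$J=CX^4,\qquad k=mJ^2,\qquad Q=3k(2+1/m),\qquad Y=3Qk,$$
$$t_0=Y+Q/3-r/m,\qquad \Theta=2QX,\qquad L_0=5Q^2k.$$
Then $Q/3$ is an integer and $6k\le Q\le9k$. Fix an integer $L\ge L_0$, and write a horizon as $T=L+\theta$. Define
$$y=t_0+\frac\theta2,\qquad p(y)=\frac{y^2}2+5k^2,\qquad N(y)=\frac{Y^3y}{4k}+\frac{9Y^2k}2.$$
For $0\le\theta\le\Theta$, let $a>b>0$ solve $ab=p$ and $a-b=N/p$. The intended switching times are
$$s_1=\theta/2-b,\qquad s_2=\theta/2+a-b,\qquad s_3=\theta/2+a.$$

We construct endpoints from two linear functionals $\alpha,\beta$ on polynomials of degree at most four. Write $\alpha_j=\alpha(t^j)$ and $\beta_j=\beta(t^j)$. Require $\alpha_0=\beta_0=1$ and $\alpha_1=\beta_1=0$, and put
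$$\Lambda^0_T(P)=\big[\alpha(F(\cdot-t_0))-F(0)\big]+\big[\beta(F(\cdot+t_0+\theta))-F(T)\big]. \tag{10}$$
The first bracket is a fixed functional of $P$, and the second is a fixed functional of $P(\cdot+T)$. So (10) has the form (3).

To compare (10) with (7), take $F=(t-\theta/2)^j$. The two expressions agree for $j=0,1$. For the other degrees we have:

| $j$ | $\alpha((t-y)^j)+\beta((t+y)^j)$ | $2\big((-b)^j-(a-b)^j+a^j\big)$ |
|---|---|---|
| 2 | $2y^2+\alpha_2+\beta_2$ | $4p$ |
| 3 | $3(\beta_2-\alpha_2)y+\alpha_3+\beta_3$ | $6N$ |
| 4 | $2y^4+6(\alpha_2+\beta_2)y^2+4(\beta_3-\alpha_3)y+\alpha_4+\beta_4$ | $8N^2/p+4p^2$ |

Choose $\alpha_2+\beta_2=20k^2$, and choose $\beta_2-\alpha_2$ and $\alpha_3+\beta_3$ so that the entries for $j=3$ agree identically. Then (7) holds with
$$M(y)=\tfrac12y^4+30k^2y^2-2N^2/p-p^2+(\beta_3-\alpha_3)y+\tfrac14(\alpha_4+\beta_4).$$
Take $\beta_4=0$, and choose the two remaining parameters so that $M(Y)=Jk^4$ and $M'(Y)=0$. All $\alpha_j$ and $\beta_j$ are rational, have magnitude $k^{O(1)}$, and are computable in polynomial time.

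Finally, put
$$\phi(\nu)=Q\nu-(2+1/m)\nu^2,\qquad \theta_\xi=2\big(\phi(\xi)+r/m-Q/3\big).$$
If $\xi$ solves (9), then $\theta_\xi$ is an even integer in $[0,\Theta]$.

**Proposition 7.** *For the endpoints (10), let $\theta\in[0,\Theta]$ be an integer. If $\theta=\theta_\xi$ for a solution $\xi$ of (9), then $L+\theta$ is feasible. Otherwise $\operatorname{sl}_{L+\theta}(P^*)\le-1$.*

*Proof.* Put $\lambda=(y-Y)/Q\in[\frac13-\frac1Q,\,X+\frac13]$. Also put $\eta=y/Y=1+\lambda/(3k)$ and $\varepsilon=k^2/Y^2=O(k^{-2})$. Then
$$p=\frac{Y^2}2(\eta^2+10\varepsilon),\qquad N=\frac{Y^4}{4k}(\eta+18\varepsilon).$$
For large $C$, the ratios $a/(Q^2k)$ and $b/k$ are close to $9/2$ and $1$. Thus $k^3\le a\le L_0-2$, $a=O(k^3)$ and $ab=O(k^4)$, and Proposition 6 applies.

*The margin is almost constant.* Up to an affine function of $y$,
$$M=\frac{Y^4}4\Big(\eta^4+100\varepsilon\eta^2-\frac{36\eta-10+324\varepsilon}{\eta^2+10\varepsilon}\Big).$$
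At $\varepsilon=0$, the bracket is $\eta^4-36/\eta+10/\eta^2$. Its second and third derivatives at $\eta=1$ are $12-72+60=0$ and $24+216-240=0$. Therefore $M''(y)=O\big(Y^2((\eta-1)^2+\varepsilon)\big)=O(X^2k^2)$ on $[Y,Y+(X+1)Q]$, and
$$M=Jk^4+O(X^4k^4)\in[Jk^4/2,\ 2Jk^4]. \tag{11}$$

*The first switch follows a parabola.* From $b=p^2/(N+bp)$ we obtain
$$\frac bk=\frac{(\eta^2+10\varepsilon)^2}{\eta+18\varepsilon+2\varepsilon(b/k)(\eta^2+10\varepsilon)}.$$
This first gives $b/k=\eta^3+O(\varepsilon)$, and then
$$b/k=\eta^3\big(1+\varepsilon(20\eta^{-2}-18\eta^{-1}-2\eta^4)\big)+O(\varepsilon^2).$$
The coefficient of $\varepsilon$ vanishes at $\eta=1$, so $b/k=\eta^3+O(X/k^3)$. Hence $\nu=b-k$ satisfies
$$\nu=\lambda+\lambda^2/(3k)+O(X^3/k^2),$$
and in particular $0.3\le\nu\le X+0.4$. Inverting gives $\lambda=\nu-\nu^2/(3k)+O(X^3/k^2)$. Multiplying by $Q$, we find
$$\theta/2+Q/3-r/m=\phi(\nu)+O(X^3/k). \tag{12}$$
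Note also that $s_1=\theta/2-k-\nu$, and that $Q/2\le\phi'\le Q$ on $[0,X+1]$.

*Solutions give feasible horizons.* If $\theta=\theta_\xi$, then (12) gives $\nu-\xi=O(X^3/k^2)$. Since $\theta/2$ is an integer, $\|s_1\|=O(X^3/k^2)$. Thus $a^2\|s_1\|+ab=O(X^3k^4)$. Moreover $s_1\ge2Q/3-k-O(X^2)\ge2$. By (11) and Proposition 6, $L+\theta$ is feasible.

*Other horizons are infeasible.* We claim that every other $\theta$ has $\|s_1\|\ge1/(72mk)$. We may assume $\|s_1\|<1/4$. Let $\nu_0$ be the point of $\theta/2+\mathbb Z$ nearest to $\nu$. Then $|\nu-\nu_0|=\|s_1\|$ and $0<\nu_0<X+1$. Consider
$$\Delta=\phi(\nu_0)+r/m-Q/3-\theta/2\ \in\ \tfrac1{4m}\mathbb Z.$$

If $\theta$ is even, then $\nu_0$ is an integer. In that case $\Delta=0$ would make $\nu_0$ a solution of (9) with $\theta=\theta_{\nu_0}$. If $\theta$ is odd, then $4m\Delta\equiv(2m+1)(2\nu_0)^2\equiv1\pmod2$. So $|\Delta|\ge1/(4m)$ in both cases.

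The error in (12) is at most $1/(8m)$. Hence $Q|\nu-\nu_0|\ge1/(8m)$, which proves the claim. Proposition 6 and (11) now give
$$\operatorname{sl}_T(P^*)\le2Jk^4-\frac{k^6}{288mk}=\Big(2J-\frac{J^2}{288}\Big)k^4\le-1.\qquad∎$$

**Example 2.** With $m=1$, every $\xi\in\{1,\dots,X\}$ solves (9). The interval $[L,L+\Theta]$ then contains exactly $X$ feasible horizons, at least $Q$ apart. The number of blocked intervals of $\Sigma_4$ is therefore unbounded.

### C. Higher orders

Now let $n\ge4$, and set $\alpha_j=\beta_j=0$ for $4<j\le n$. The quantities of the preceding subsection, taken with $L=L_0$, have magnitude $k^{O(1)}$. Let $Z$ be a sufficiently high fixed power of $k$, and let $R$ be a sufficiently high fixed even power of $nZ$. Take $L=4R$. For $\chi\in\{0,1\}$, define
$$\Lambda_T(P)=\Lambda_T^0(P)+R^{-9/2}\int_{2R}^{3R}P+2\chi\Big(\int_{R+\theta}^{R+\Theta}P+\int_L^TP\Big), \tag{13}$$
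where the integrals are signed. The last bracket equals $\int_{T-3R}^TP-\int_{R+\Theta}^LP$. So (13) has the form (3), with rational endpoints of polynomial size.

The small middle term leaves room to correct the higher moments. The term with $\chi=1$ will exclude later horizons.

**Proposition 8.** *Let $\chi=0$, or let $\chi=1$ and $n\ge7$. For the endpoints (13) and an integer $\theta\in[0,\Theta]$, the horizon $T=L+\theta$ is feasible if $\theta=\theta_\xi$ for a solution of (9). Otherwise some $P$ has slack at most $-1/2$. For $\chi=0$, one can take $P=P^*$.*

*Proof.* Put $T_0=L_0+\theta$, and let $\tilde\Lambda$ be (10) with $T_0$ in place of $T$. This functional does not depend on $R$. Let $u^\circ=-1$ on $[T_0,T]$, except that for $\chi=1$ it equals $+1$ on $[R+\theta,R+\Theta)$ and on $[L,T)$. Then
$$\Lambda_T(P)=\tilde\Lambda(P)+\int_{T_0}^TPu^\circ+R^{-9/2}\int_{2R}^{3R}P. \tag{14}$$

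Suppose $\theta=\theta_\xi$. Proposition 7 gives an input on $[0,T_0]$ that represents $\tilde\Lambda$ on cubics. Its errors on $t^4,\dots,t^{n-1}$ are at most $Z$. By Proposition 1, a held function $g=O(ZR^{-5})$ on $[2R,3R]$ corrects these errors and leaves the lower moments unchanged. Continue the input by $u^\circ$, and add $R^{-9/2}+g$ on $[2R,3R]$. Since $|g|\le R^{-9/2}$ and $u^\circ=-1$ there, the result is admissible. It represents (14).

For any other $\theta$, choose $P$ with slot means
$$\bar P_i=\bar P^*_i\Big[\Big(1-\frac i{R+\theta}\Big)\Big(1-\frac i{R+\Theta}\Big)\Big(1-\frac iL\Big)\Big]^\chi.$$
Its degree is $3+3\chi<n$. For $T_0\le i<T$ we have $|\bar P_i|=u_i^\circ\bar P_i$, so these slots cancel in the slack. Since $P=O(R^3)$ on $[2R,3R]$,
$$\operatorname{sl}_T(P)=\sum_{i=0}^{T_0-1}|\bar P_i|-\tilde\Lambda(P)+O(R^{-1/2}).$$
The coefficients of $P-P^*$ are $O(Z/R)$. Replacing $P$ by $P^*$ on the right therefore costs $O(Z^2/R)$, and Proposition 7 gives the bound. ∎

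### D. Excluding later horizons

For a polynomial $q$, put
$$\Psi(v)=2\int_1^{1+v}q-\int_0^vq-2\int_4^{4+v}q.$$

**Proposition 9.** *Let $\chi=1$ and $n\ge7$. Fix $v_0,c_0>0$ and a polynomial $q$ of degree less than $n$. Suppose $q\ge0$ on $[0,4+v_0]$, $q$ has double zeros at $0$ and $4$, $q(1)>0$, and $\Psi(v)\ge c_0v$ on $[0,v_0]$. If the power defining $R$ is high enough, then no horizon with $\theta<0$ or $\Theta<\theta\le v_0R$ is feasible.*

*Proof.* By (10), $\Lambda_T^0(P)+\int_\theta^TP$ is a linear combination of the values and derivatives of $P$ at $0$ and $\theta$, with coefficients at most $Z$. For $P(t)=-q(t/R)$, the conditions $q\ge0$ and $q(0)=0$ therefore give
$$\operatorname{sl}_T(P)=\Big(\int_0^\theta+\,2\int_{R+\theta}^{R+\Theta}+\,2\int_L^{L+\theta}\Big)q(t/R)\,dt+O\Big(\frac{Z(1+|\theta|)}R\Big). \tag{15}$$
There are four ranges.

- For $\Theta<\theta\le\sqrt R$, the middle term is at most $-q(1)$. Everything else is $O(Z/\sqrt R)$.
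- For $\sqrt R<\theta\le v_0R$, the slack is $-R\Psi(\theta/R)+O(Z)\le-c_0\sqrt R+O(Z)$.
- For $-2\Theta\le\theta\le-1$, use (15) with $v^2(v-1)^2$ in place of $q$. The third term is below $-1$, and everything else is $O(Z^2/R)$.
- For $\theta<-2\Theta$, the constant $P=-1$ has slack $\theta+2\Theta+R^{-7/2}$.

In every range the slack is negative. ∎

## VII. Complexity of Dwell Time Selection

### A. Tractability

**Theorem 1.** *For $n\le3$, Problem 1 is solvable in polynomial time. The least feasible horizon is computable in time polynomial in the bit length of the endpoints.*

*Proof.* The cases $n\le2$ were settled at the start of Section V. For $n=3$, do the following for each parity of $T\le H$.

1. Discard horizons with $\min(w_+,w_-)<0$. Use Proposition 1 to test the $O(1)$ horizons with $0\le\min(w_+,w_-)<2$.
2. Among the rest, test those where both signs are critical or some $G_\sigma$ vanishes. There are $O(1)$ of them, by Proposition 3 and because $w^2G$ is a quartic.
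3. Accept if some horizon has $G_+,G_-\ge1/4$. This condition is simple.
4. Apply Proposition 5 to each sign.

Every horizon not examined has some $G_\sigma<0$, so Proposition 2 shows that the answer is correct.

Finally, put $b_0=1+\|\bar{\boldsymbol x}\|_\infty+\|\hat{\boldsymbol x}\|_\infty$. Then $\Lambda_T(t^j)=O(b_0T^j)$ for $T\ge1$. By part 3) of Proposition 1, some $T=O(b_0)$ is feasible. Bisection on the deadline $H$ finds the least one. ∎

### B. Hardness

As in [1], call a sequence with $|u_i|\le1$ and $\|\boldsymbol x_{i+1}-A\boldsymbol x_i-Bu_i\|_\infty\le\delta$ a run with tolerance $\delta$.

**Theorem 2.** *For every fixed $n\ge4$, Problem 1 is NP-complete. Moreover, with $\delta=H^{-5}$, it is NP-hard to distinguish the following cases:*

- *some $T\le H$ is feasible;*
- *no run from $\bar{\boldsymbol x}$ with tolerance $\delta$ comes within $\delta$ of $\hat{\boldsymbol x}$ by time $H$.*

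*Proof.* Membership in NP follows by guessing $T$ and applying Proposition 1.

For hardness, use (13) with $\chi=0$ and $H=L+\Theta$. If (9) has a solution, Proposition 8 gives a feasible horizon. Otherwise every $T\le H$ has a polynomial with slack at most $-1/2$. For $T\ge L$ it is $P^*$. For $T<L$ it is the constant $-1$, whose slack is $T-L+R^{-7/2}$.

These polynomials and their derivatives are $O(H^3)$ on $[0,H]$. Each residual of size $\delta$, including the final miss, changes (2) by $O(\delta H^3)$. A run with tolerance $\delta$ that ends within $\delta$ of the target would thus force the slack to be at least $-O(1/H)$. This is a contradiction, since $H$ is large. ∎

**Remark 1.** The hardness therefore persists when the target is a small full-dimensional box, which is a special case of the polytopic targets in [1].

### C. Approximation

**Theorem 3.** *For every fixed $n\ge7$, it is NP-hard to approximate the least feasible horizon of $\Sigma_n$ within a factor $1.1$. For every $\rho>1$ there is $n_\rho$ such that the same holds with factor $\rho$ for every fixed $n\ge n_\rho$.*

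*Proof.* Use (13) with $\chi=1$, and suppose $q$ and $v_0$ satisfy the hypotheses of Proposition 9. By Propositions 8 and 9, the least feasible horizon is at most $4R+\Theta$ if (9) is solvable, and it exceeds $(4+v_0)R$ otherwise. Since $\Theta/R$ can be made arbitrarily small, approximation within any fixed factor below $1+v_0/4$ is NP-hard.

For the first claim, take $q(v)=v^2(v-4)^2$ and $v_0=1/2$. Then $q\ge9$ on $[1,\frac32]$, $q\le4$ on $[0,\frac12]$, and $q\le6$ on $[4,\frac92]$. So $\Psi(v)\ge2v$.

For the second claim, take $v_0=4\rho$ and
$$q(v)=v^2(v-4)^2\Big(1-\frac{(v-2)^2}{(v_0+2)^2}\Big)^d.$$
This polynomial is nonnegative on $[0,4+v_0]$ and increasing on $[0,2]$. Hence $I(v)=\int_1^{1+v}q\ge vq(1)/v_0$ on $[0,v_0]$.

As $d\to\infty$, we have $q(1)=o(I(1))$ and $\max_{[4,4+v_0]}q=o(q(1))$. Also $\int_0^vq\le I(v)$ for $v\le1$, and $\int_0^vq\le q(1)+I(v)$ for $v\ge1$. For a large fixed $d$, it follows that $\Psi\ge I/2$ on $[0,v_0]$. Take $n_\rho=2d+5$. ∎

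## VIII. Conclusion

Fixing the logical plan does not remove all combinatorial difficulty from trajectory synthesis. For a sampled integrator chain with given endpoints and only an input bound, the sample-by-sample search for a dwell time can be replaced by an algorithm polynomial in the bit length when the order is at most three. Unless P = NP, this is impossible for any higher order.

The hard instances use long horizons and precise data, so they do not conflict with good performance on short plans. We leave open the approximability of orders four to six, and the complexity of order three when both endpoints range over polytopes.
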